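\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{datainput}{Data Input}

\title{A Near-Optimal Quantum Online Portfolio Optimization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online portfolio optimization, an investor divides wealth among $n$ assets on each of $T$ days and competes with the best fixed portfolio. For price relatives bounded below by $r$, Lim and Rebentrost gave a quantum algorithm with regret $O(r^{-1}\sqrt{\log n/T})$, run time $\tO(T^3\sqrt{n/r})$ and $\tO(T^2)$ transactions. In this work, we obtain the same regret from the same oracles in time $\tO(T^{5/4}\sqrt n+T^2)$ with $O(T^{3/2})$ transactions. More generally, we reach any regret $\epsilon\le 1$ down to $4\sqrt{\log(2n)/(rT)}$ in time $\tO(\sqrt{nT}/(r\epsilon)^{3/2}+T/(r\epsilon)^2)$ with $O(T/(r\epsilon))$ transactions. We also prove lower bounds against markets that react to past portfolios. For $r\le 1/2$, small $\epsilon$ and $n\ge 32T/(r\epsilon)$, our number of transactions is optimal up to a constant, and our run time is optimal in $n$, $T$ and $\epsilon$ up to logarithms. In particular, the exponent $5/4$ cannot be lowered.
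\end{abstract}

\section{Introduction}
\subsection{Online optimization}
An online algorithm commits to each decision before it sees the data on which that decision is scored. The data may come from an adversary who has watched all earlier decisions. The standard tool for choosing among $n$ options in this setting is a multiplicative weight update, which costs $O(n)$ time per round. A quantum computer can leave the weights implicit and sample from them with about $\sqrt n$ weight evaluations. However, each weight depends on the whole history, so the gain in $n$ tends to come with a large power of the number of rounds.

\subsection{Portfolio optimization}
In Cover's model of online portfolio selection \cite{Cover}, the benchmark is the best constantly rebalanced portfolio. The regret per day can be made $O(n\log T/T)$ \cite{Cover,JOG}, which is informative when there are more days than assets. For large $n$ one assumes that the price relatives lie in $[r,1]$. Helmbold \textit{et al.} \cite{HSSW} then obtain regret $O(r^{-1}\sqrt{\log n/T})$ in time $O(Tn)$, holding every asset on every day. Lim and Rebentrost \cite{LR} gave a quantum version that invests in a sample of the assets. Its run time $\tO(T^3\sqrt{n/r})$ falls below $Tn$ once $n$ exceeds about $T^4/r$.

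\subsection{Our work}
We improve the regret, run time and transaction cost in the main theorem of Ref.~\cite{LR} simultaneously (Theorem~\ref{thm:main} and Corollary~\ref{cor:compare}), and we prove lower bounds (Theorem~\ref{thm:lower}). Table~\ref{tab} lists the results.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|}
\hline
Name & Regret & Run time & Transaction cost\\\hline
Classical \cite{HSSW} & $\frac1r\sqrt{\frac{\log n}{2T}}$ & $O(Tn)$ & $O(CTn)$\\\hline
Quantum \cite{LR} & $\frac{12}r\sqrt{\frac{\log n}{2T}}$ & $\tO(T^3\sqrt{n/r})$ & $O(CT^2\log T)$\\\hline
Corollary~\ref{cor:compare}(i) & $\frac{12}r\sqrt{\frac{\log n}{2T}}$ & $\tO(T^{5/4}\sqrt n+T^2)$ & $O(CT^{3/2})$\\\hline
Corollary~\ref{cor:compare}(ii) & $4\sqrt{\frac{\log 2n}{rT}}$ & $\tO\big(\frac{T^{5/4}\sqrt n}{r^{3/4}}+\frac{T^2}{r}\big)$ & $O(CT^{3/2}/\sqrt r)$\\\hline
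Theorem~\ref{thm:main} & $\epsilon$ & $\tO\big(\frac{\sqrt{nT}}{(r\epsilon)^{3/2}}+\frac{T}{(r\epsilon)^2}\big)$ & $O\big(\frac{CT}{r\epsilon}\big)$\\\hline
Theorem~\ref{thm:lower} & $\epsilon$ & $\Omega\big(\frac{\sqrt{nT}}{r\epsilon^{3/2}}\big)$ & $\Omega\big(\frac{CT}{r\epsilon}\big)$\\\hline
\end{tabular}
\caption{Bounds at constant failure probability, where $C$ is the cost of one investment. The ranges of the parameters are given in the statements.}
\label{tab}
\end{table}

We begin with a classical algorithm that uses its weights only through samples (Algorithm~\ref{alg:classical}). Algorithm~\ref{alg:quantum} generates these samples on a quantum computer. It keeps the assets drawn so far in a classical list and searches only for new ones. A new asset can be likely today only if its present weight is a sizeable fraction of the sum of its past weights. This cannot happen often, and it can usually be ruled out from a coarse view of the asset's history (Lemma~\ref{lem:test}). Most candidates are therefore rejected long before their weights have been evaluated.

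The lower bound explains the exponent. Take $r$ constant and $\epsilon\approx T^{-1/2}$. Concavity of the logarithm forces the investor to spread wealth over about $\sqrt T$ good assets each day. A market that ruins assets once they have been used then forces the discovery of $K\approx T^{3/2}$ good assets. Finding them takes $\sqrt{nK}$ search steps of $\sqrt T$ queries each, or $T^{5/4}\sqrt n$ queries in all.

\subsection{Related work}
We know of no improvement on Ref.~\cite{LR} for this problem. The closest later work concerns Gibbs sampling for zero-sum games, following van Apeldoorn and Gily\'en \cite{vAG}. Bouland \textit{et al.} \cite{BGJST} use earlier samples to locate large weights, and draw a sample in time $\tO(\sqrt n\,T\eta^{3/2})$ at learning rate $\eta$. Gao \textit{et al.} \cite{GJLW}, building on Hamoudi \cite{Ham}, draw $k$ samples in time $\tO(\eta T\sqrt{nk})$. Our separate treatment of listed and unlisted assets comes from these papers, which do not consider portfolios. For comparison, at $\eta\approx T^{-1/2}$ our classical algorithm needs $\sqrt T$ batches of about $T$ samples. The two samplers would supply them in time $\tO(T^{7/4}\sqrt n)$ and $\tO(T^{3/2}\sqrt n)$ respectively, given QRAM and an oracle that accepts a superposition of days. We need neither resource. The recent game solver of Ref.~\cite{SJLM} has a better dependence on accuracy but is linear in the dimension. The quantum online Newton method of Ref.~\cite{HLLLL} has regret linear in the dimension. Classical regret under a cardinality constraint is studied in Ref.~\cite{Ito}.

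Several tools are borrowed. The update rule is the Prod or Soft-Bayes rule \cite{CMS,OLL} with a sampled denominator, and the improved dependence of the regret on $r$ comes from its usual second-order analysis. We convert averages into phases, as in Ref.~\cite{GAW}, by the truncated Taylor series method \cite{BCCKS}. Parallel lookups by sorting networks appear in Ref.~\cite{Beals}, and randomly shifted phase estimation in Refs.~\cite{LdW,vACGN}. Variable-time amplitude amplification is due to Ambainis \cite{AmbVT}; we use the recursive form of Ref.~\cite{AKV}. The last step of the lower bound is an adversary argument \cite{AmbAdv} for finding many biased coins. Finding one is treated in Ref.~\cite{WYLC}.

\section{Preliminaries}
\subsection{Notations}
Let $[n]=\{1,\dots,n\}$ with $n\ge2$. Logarithms are natural unless a base is shown. The notation $\tO$ hides factors polynomial in $\log(nT/\delta)$, where $\delta$ is the failure probability. An error is \emph{negligible} if, for any constant $c$ of our choice, it can be made at most $(\delta/nT)^c$ within the stated $\tO$ bound. Errors of distributions are measured in total variation distance.

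\subsection{The computational model}
We keep the model of Ref.~\cite{LR}. Run time counts quantum gates, oracle calls and steps of the classical controlling computer. Arithmetic has unit cost, and rounding of real numbers, including uniformly random ones, is ignored. Apart from the input oracles, our circuits use only elementary and arithmetic gates. When a randomized procedure is used inside a circuit, its random choices and measurements are deferred in the usual way.

\section{The online portfolio optimization framework}
On day $t\in[T]$ the investor selects a probability vector $w^{(t)}\in\mathbb R^n$, and the market selects a vector $\rho^{(t)}$ of price relatives. The regret is $LS^*-LS$, where
\[
LS=\frac1T\sum_{t=1}^T\log\big(w^{(t)}\cdot\rho^{(t)}\big),\qquad
LS^*=\max_{w}\frac1T\sum_{t=1}^T\log\big(w\cdot\rho^{(t)}\big),
\]
and the maximum is over probability vectors.

\begin{assumption}
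For a known $r\in(0,1]$, every $\rho^{(t)}$ lies in $[r,1]^n$ and has largest entry $1$.
\end{assumption}
\begin{assumption}
Each nonzero entry of each $w^{(t)}$ incurs a transaction cost $C$.
\end{assumption}
\begin{assumption}
The market may choose $\rho^{(t)}$ as a randomized function of $w^{(1)},\dots,w^{(t-1)}$.
\end{assumption}
\begin{datainput}
From the end of day $t$ onward, the algorithm may call the unitary $U_{\rho^{(t)}}\ket i\ket z=\ket i\ket{z\oplus\rho_i^{(t)}}$. Each call addresses one classically specified day.
\end{datainput}
Our upper bounds also hold if the market sees all samples used on earlier days, and hence knows the current weights. As in the analysis of Ref.~\cite{LR}, it does not see the samples of a day before choosing that day's prices.

\subsection{Lim and Rebentrost's algorithm}
The result to be improved is the following; we do not use it in our proofs.
\begin{theorem}[{\cite[Theorem 4]{LR}}]\label{thm:LR}
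There is a quantum algorithm whose regret is at most $\epsilon_{\rm LR}:=\frac{12}{r}\sqrt{\frac{\log n}{2T}}$ with probability at least $1-3\delta$. It has run time $\tO(T^3\sqrt{n/r})$ and transaction cost $O(CT^2\log(T/\delta))$.
\end{theorem}

\subsection{A portfolio algorithm driven by samples}
Fix $\delta\in(0,1/2]$ and a target regret $\epsilon$ with
\begin{equation}\label{eq:range}
4\sqrt{\frac{\log(2n)}{rT}}\le\epsilon\le1 .
\end{equation}
Set
\begin{gather*}
B=\frac{4\log(2n)}\epsilon,\qquad \eta=\frac BT,\qquad \Lambda=\log\frac{16nT}\delta,\\
s=\Big\lceil\frac{500B\Lambda}r\Big\rceil,\qquad
a=\Big\lceil\frac8{r\epsilon}\Big\rceil,\qquad
b=\Big\lceil\frac{8\log(4/\delta)}{\epsilon T}\Big\rceil .
\end{gather*}
Then $B\ge5/\epsilon$ and $\eta\le r\epsilon/4$. Also $a\le2B/r$ and $b\le\Lambda$, so $ab\le s$.

\begin{algorithm}[h]
\caption{Sample-driven Online Portfolio Optimization}\label{alg:classical}
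\begin{algorithmic}[1]
\Require $n,T,r,\epsilon,\delta$.
\State $q^{(1)}\gets(1/n,\dots,1/n)$.
\For{$t=1$ to $T$}
\State Draw $i_1,\dots,i_s$ independently from $p^{(t)}=q^{(t)}/Z_t$, where $Z_t=\|q^{(t)}\|_1$.
\State Invest according to the empirical distribution $w^{(t)}$ of $i_1,\dots,i_{ab}$.
\State At the end of the day, compute $\tilde I^{(t)}=\frac1s\sum_{l=1}^s\rho^{(t)}_{i_l}$.
\State $q_i^{(t+1)}\gets q_i^{(t)}\big(1-\eta+\eta\rho_i^{(t)}/\tilde I^{(t)}\big)$ for all $i\in[n]$.
\EndFor
\end{algorithmic}
\end{algorithm}

Since $1/(r\epsilon^2)\le T$, the transaction cost of Algorithm~\ref{alg:classical} is at most
\begin{equation}\label{eq:cost}
CTab=O\Big(CT\Big(\frac1{r\epsilon}+\log\frac1\delta\Big)\Big).
\end{equation}
So few investments suffice because first-order sampling errors cancel over time.

\begin{lem}[Loss from sampling]\label{lem:sampling}
Let $a,b$ be any positive integers. Suppose that for each $t\in[T]$, conditionally on the past, $A_t$ is the average of $ab$ i.i.d.\ variables in $[r,1]$ with mean $\mu_t$. Then for $z>0$,
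\[
\Pr\Big[\sum_{t=1}^T\log\frac{\mu_t}{A_t}>\frac T{ra}+\frac zb\Big]\le e^{-z}.
\]
\end{lem}
\begin{proof}
Let $y$ be the average of $a$ of the variables, divided by $\mu_t$. Then $\E y=1$, $y\ge r/\mu_t$ and $\mathrm{Var}(y)\le1/(a\mu_t)$. The identity
\begin{equation}\label{eq:inverse}
\frac1y-1=(1-y)+\frac{(1-y)^2}y
\end{equation}
gives $\E[1/y]\le1+1/(ra)$. Now $A_t/\mu_t$ is the arithmetic mean of $b$ independent copies of $y$, and so is at least their geometric mean. Hence the conditional expectation of $(\mu_t/A_t)^b$ is at most $e^{b/(ra)}$. Apply Markov's inequality to the product over $t$.
\end{proof}

\subsection{Convergence theorem for sampled updates}
Besides the regret bound, the quantum algorithm needs two facts: the weights stay roughly normalized, and an asset that was never drawn has had little weight in total.

\begin{theorem}\label{thm:classical}
With probability at least $1-\delta/2$, Algorithm~\ref{alg:classical} satisfies all of the following.
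\begin{enumerate}[(i)]
\item $1/2\le Z_t\le2$ for every $t\le T+1$.
\item For all $i$ and $t$, if $i$ is not drawn on days $1,\dots,t$, then $s\sum_{\tau\le t}p_i^{(\tau)}\le\Lambda$.
\item $LS^*-LS\le\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $I^{(t)}=p^{(t)}\cdot\rho^{(t)}$ and $y_t=\tilde I^{(t)}/I^{(t)}$. Given the past and $\rho^{(t)}$, the variable $y_t-1$ is a sum of $s$ independent centered terms. Each is at most $1/(rs)$ in absolute value, and their total variance is at most $1/(rs)$. Apply Fact~\ref{fact:freedman} to each day, and once to all days together. Except with probability $2(T+1)e^{-\Lambda}\le\delta/8$, we have for all $t$
\begin{equation}\label{eq:y}
|y_t-1|\le\frac1{10\sqrt B},\qquad \Big|\sum_{\tau\le t}(y_\tau-1)\Big|\le\frac T{10B}.
\end{equation}
The update gives $Z_{t+1}/Z_t=1+\eta(1/y_t-1)$. By Eq.~\eqref{eq:inverse} and $|\log(1+z)-z|\le z^2$ for $z\ge-1/2$,
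\[
\big|\log(Z_{t+1}/Z_t)-\eta(1-y_t)\big|\le2\eta(1-y_t)^2\le\frac1{50T}.
\]
Thus $|\log Z_t|\le\frac1{10}+\frac1{50}<\log2$.

(ii) As $(1-p)^se^{sp}\le1$, the process $\mathbf 1[i\text{ not drawn by day }t]\exp(s\sum_{\tau\le t}p_i^{(\tau)})$ is a supermartingale. By Fact~\ref{fact:ville}, (ii) fails with probability at most $ne^{-\Lambda}\le\delta/16$.

(iii) Fix $i$, and put $g_t=\rho_i^{(t)}/\tilde I^{(t)}\in[0,1/r]$ and $G_i=\sum_t(g_t-1)$. Suppose $G_i\ge0$. From $g_t^2\le g_t/r$ we get $\sum_t(g_t-1)^2\le(G_i+T)/r$. By (i),
\[
\log(2n)\ge\log\big(nq_i^{(T+1)}\big)\ge\eta G_i-\eta^2(G_i+T)/r .
\]
Since $\eta/r\le\epsilon/4\le1/4$ and $\log(2n)/\eta=\epsilon T/4$, it follows that $G_i\le\frac23\epsilon T$. This is trivially true for $G_i<0$ as well. For any portfolio $w$, use $\log z\le z-1$ to obtain
\[
\sum_t\log\frac{w\cdot\rho^{(t)}}{w^{(t)}\cdot\rho^{(t)}}
\le\sum_iw_iG_i+\sum_t(y_t-1)+\sum_t\log\frac{I^{(t)}}{w^{(t)}\cdot\rho^{(t)}} .
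\]
The second sum is at most $\epsilon T/50$ by Eq.~\eqref{eq:y}. The third is at most $\epsilon T/4$, except with probability $\delta/4$, by Lemma~\ref{lem:sampling}. The total is less than $\epsilon T$.
\end{proof}

\subsection{Quantum-estimated weights}
Write $x_i^{(t)}=\log(1-\eta+\eta\rho_i^{(t)}/\tilde I^{(t)})$, and let
\[
L=\Big\lfloor\frac r{2\eta}\Big\rfloor,\qquad J=\Big\lceil\frac TL\Big\rceil=\Theta\Big(\frac{\log n}{r\epsilon}\Big).
\]
Then $|x_i^{(t)}|\le1/L$, $J\le T$, $s=\tO(J)$ and $125T\Lambda\le Ls=\tO(T)$. For $0\le j<J$, \emph{epoch} $j$ consists of the days in $(jL,(j+1)L]\cap[T]$. The weights at its start are
\[
q_i(j):=q_i^{(jL+1)}=\frac{e^{S_i(j)}}n,\qquad\text{where }S_i(j)=\sum_{t\le jL}x_i^{(t)} .
\]
Note that $S_i(0)=0$ and $|S_i(j+1)-S_i(j)|\le1$. Our circuits access the history through the following operation.

\begin{defn}[Probe]
For $0\le k<k'\le j$, where $j$ is the current epoch, a probe is the unitary
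\[
\ket{c,i}\mapsto\exp\Big(\mathrm i\,c\,\frac{S_i(k')-S_i(k)}{2(k'-k)}\Big)\ket{c,i},\qquad c\in\{0,1\},\ i\in[n],
\]
or its inverse. The \emph{size} of a circuit is its number of gates and probes.
\end{defn}

One probe may involve almost all $T$ oracles. The next lemma shows that many probes can share this cost.

\begin{lem}[Parallel probes]\label{lem:parallel}
The same probe can be applied to $M$ registers, with negligible error, in time $\tO(M+T)$. Hence $M$ copies of a circuit of size $c_0$, possibly on different inputs, run in time $\tO((M+T)c_0)$. Here $M$ and $c_0$ are at most polynomial in $nT/\delta$.
\end{lem}
\begin{proof}
Let $D$ be the set of days in $(kL,k'L]$. Consider first one register in a basis state $\ket{c,i}$. The required phase $\phi$ is the average over $t\in D$ of $v_t=cLx_i^{(t)}/2\in[-\frac12,\frac12]$. For $R=O(\log(nT/\delta))$, define
\[
F(t_1,\dots,t_R)=\sum_{l=0}^R\frac{\mathrm i^l}{l!}\,v_{t_1}\cdots v_{t_l}.
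\]
Then $|F|\le2$, and the average of $F$ over $D^R$ is within $2^{-R}$ of $e^{\mathrm i\phi}$. Let $\ket\sigma$ be the uniform superposition over $D^R$, tensored with a qubit $\ket0$. Let $W$ apply to this qubit, controlled on the tuple, a unitary with top left entry $F/2$. Put $\alpha=\bra\sigma W\ket\sigma$ and $R_\sigma=\mathbb I-2\ket\sigma\bra\sigma$. Expanding the reflections gives
\[
-WR_\sigma W^\dagger R_\sigma W\ket\sigma=2\alpha\ket\sigma+(1-4|\alpha|^2)W\ket\sigma=e^{\mathrm i\phi}\ket\sigma+O(2^{-R}).
\]
This implements the probe with $O(R)$ lookups $\ket{t,i,z}\mapsto\ket{t,i,z\oplus x_i^{(t)}}$.

The states on which $W$ and $W^\dagger$ act are combinations of $\ket\sigma$, $W\ket\sigma$ and $W^\dagger\ket\sigma$ whose coefficients have absolute sum at most $5$. In each of these three states the tuple is uniformly distributed. So every lookup requests any given day with probability at most $25/|D|$. Now run $M$ copies in step on a basis input. They are in a product state. By the Chernoff bound, there is $\Gamma=O(M/|D|+\log(nT/\delta))$ such that, except for a component of negligible norm, no day receives more than $\Gamma$ requests in one round of lookups.

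We serve such a round as follows. Append $\Gamma$ dummy requests for each day. Sort the requests by day, with real ones before dummies, using a reversible sorting network (Fact~\ref{fact:sort}). Mark the first $\Gamma$ requests of each day; they are recognized by comparison with the request $\Gamma$ places earlier. Sort again, with marked requests first and then by day. The first $\Gamma|D|$ positions now contain all real requests, and the day at each of these positions is known in advance. At each of them, add $x_i^{(t)}$ to the answer register using two calls to $U_{\rho^{(t)}}$ and the classical number $\tilde I^{(t)}$. Then undo the sorting and marking. This takes time $\tO(M+\Gamma|D|)=\tO(M+T)$.

The whole circuit leaves the values $(c,i)$ unchanged. Errors on distinct basis inputs are therefore orthogonal, and the error bound extends to superpositions.
\end{proof}

\begin{lem}[Estimation with common noise]\label{lem:estimate}
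Let $0<\Delta\le k'-k$. A circuit of size $\tO((k'-k)/\Delta)$ outputs $S_i(k')-S_i(k)+\xi$ on input $i$. Up to negligible error, $\xi$ has a distribution on $[-\Delta,\Delta]$ that does not depend on $i$.
\end{lem}
\begin{proof}
Let $\phi\in[-\frac12,\frac12]$ be the phase of the probe and $\theta=\Delta/(6(k'-k))$. Draw $\omega$ uniformly from $[0,2\pi)$, apply phase estimation to $\phi+\omega$, and subtract $\omega$. With $O(1/\theta)$ probes the result is within $\theta$ of $\phi$ on the circle with probability at least $2/3$. Since $\phi+\omega$ is uniform on the circle, the law of the error modulo $2\pi$ does not depend on $\phi$.

Repeat $O(\log(nT/\delta))$ times. Select the first result that is within $2\theta$ of more than half of the results, or the first result if there is no such one. This rule commutes with rotations, so the law of the error still does not depend on $\phi$. Except with negligible probability, more than half of the results are within $\theta$ of $\phi$, and then the selected one is within $3\theta\le\frac12$. Multiply its representative in $[-\pi,\pi)$ by $2(k'-k)$.
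\end{proof}

Taking $k=0$, $k'=j$ and $\Delta=1$, we obtain a \emph{fresh estimate} $\hat q_i=q_i(j)e^\xi$ from a circuit of size $\tO(J)$. It satisfies
\begin{equation}\label{eq:fresh}
e^{-1}q_i(j)\le\hat q_i\le e\,q_i(j),\qquad \E\hat q_i=\kappa\,q_i(j),
\end{equation}
where $\kappa\in[1/e,e]$ is the same for all assets. This will let us sample accurately from estimates that are only correct up to a constant factor.

Next we compare the present weight of an asset with its past weights. Define
\[
H_i(j)=\sum_{k=0}^j\frac{q_i(k)}{q_i(j)},\qquad
\beta_i(j,m)=\frac{e^{S_i(j)+j/m}}{\sum_{k=0}^je^{S_i(k)+k/m}} .
\]

\begin{lem}[Coarse test of the history]\label{lem:test}
Let $m$ be a power of two.
\begin{enumerate}[(i)]
\item For $j\ge1$, a circuit of size $\tO(m)$ outputs on input $i$ a number $h$ such that, except with negligible probability, $1/H_i(j)\le h\le e\,\beta_i(j,m)$.
\item If $j^*<J$ and $q_i(k)\le2$ for all $k\le j^*$, then $\sum_{j=1}^{j^*}\beta_i(j,m)\le\log(2nJ)+J/m$.
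\end{enumerate}
\end{lem}
\begin{proof}
(i) Put $f(d)=S_i(j)-S_i(j-d)$ for $0\le d\le j$. For each power of two $\Delta\le j$, consider the dyadic intervals $[z2^l,(z+1)2^l]\subseteq[0,\min\{j,8m\Delta\}]$ with $2^l\ge\Delta$. Estimate the increment of $f$ over each of them to within $\Delta/(2+2\log_2J)$ by Lemma~\ref{lem:estimate}. For fixed $\Delta$ and $l$ there are at most $8m\Delta/2^l$ intervals, each costing $\tO(2^l/\Delta)$. The total size is thus $\tO(m)$. Adding at most $1+\log_2J$ increments gives $f$ to within $\Delta/2$ at every multiple of $\Delta$ in this range.

For $d\le8m$, let $\hat f(d)$ be the estimate obtained with $\Delta=1$. For $d>8m$, take the $\Delta$ with $4m\Delta<d\le8m\Delta$, and let $\hat f(d)$ be the estimate at $\Delta\lfloor d/\Delta\rfloor$. As $f$ is $1$-Lipschitz, the error in this case is at most $3\Delta/2\le d/(2m)$. In both cases $|\hat f(d)-f(d)|\le\frac12(1+d/m)$. Define
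\[
\frac1h=\sum_{d=0}^j\exp\Big(-\hat f(d)-\frac12\Big(1+\frac dm\Big)\Big).
\]
The function $\hat f$ is constant on each of $\tO(m)$ fixed intervals, so this is a sum of $\tO(m)$ geometric series and can be evaluated in size $\tO(m)$. Its $d$-th term lies between $e^{-1-f(d)-d/m}$ and $e^{-f(d)}$. Summing these bounds gives $1/(e\beta_i(j,m))\le1/h\le H_i(j)$.

(ii) Let $A_j$ be the denominator of $\beta_i(j,m)$. Then $\beta_i(j,m)=1-A_{j-1}/A_j\le\log(A_j/A_{j-1})$. The sum telescopes, with $A_0=1$ and $A_{j^*}\le2nJe^{J/m}$.
\end{proof}

\subsection{The quantum online portfolio optimization algorithm}
We will apply the coarse tests in order of increasing $m$ and amplify the survivors. We prove the form of variable-time amplification \cite{AmbVT,AKV} that we need, since it must yield a fixed circuit and preserve the output distribution.

\begin{lem}[Variable-time amplification]\label{lem:vtaa}
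Consider a circuit with stages $0,\dots,d$ of sizes $c_0,\dots,c_d$, started on the zero state. Each stage writes a flag that later stages do not change. Let $\pi_\ell$ be the probability that flags $0,\dots,\ell$ all equal $1$, and say that the circuit accepts if all flags do. Suppose we know numbers $1=\bar\pi_{-1}\ge\bar\pi_0\ge\dots\ge\bar\pi_d>0$ with $\pi_\ell\le\bar\pi_\ell$ and $\bar\pi_d\le2\pi_d$. Then there is a circuit of size
\[
O\Big((d+1)\sum_{\ell=0}^dc_\ell\sqrt{\bar\pi_{\ell-1}/\bar\pi_d}\Big)
\]
that accepts with probability $\Omega(1/(d+1))$ and has the same output distribution conditional on acceptance.
\end{lem}
\begin{proof}
Let flag $0$ also require an independent coin of bias $\theta=1/(d+1)$. One round of amplitude amplification \cite{BHMT} uses the current circuit or its inverse three times, together with two reflections. It multiplies the component in which all flags so far equal $1$ by $3-4p$, where $p$ is the squared norm of that component. Put $k_\ell=\lfloor\log_9(1/\bar\pi_\ell)\rfloor$. After appending stage $\ell$, replace the whole circuit by its amplified version $k_\ell-k_{\ell-1}$ times in succession.

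If the $k$-th round overall follows stage $\ell$, it has $p\le9^{k-1}\theta\pi_\ell$ with $k\le k_\ell$. These values sum to at most $\theta/8$ per stage, and to at most $1/8$ in all. The accepting component is therefore multiplied by a scalar of at least $3^{k_d}(1-\frac43\cdot\frac18)$. The conditional output is unchanged, and the acceptance probability is at least $\frac{25}{36}9^{k_d}\theta\pi_d\ge\theta/26$.

Stage $\ell$ is executed $3^{k_d-k_{\ell-1}}\le3\sqrt{\bar\pi_{\ell-1}/\bar\pi_d}$ times. The reflections introduced after stage $\ell$ are executed at most that often in total, and each has size $O(c_0+\dots+c_\ell)$. Summing gives the size bound.
\end{proof}

The \emph{pool} $P_j$ is the set of assets drawn on days $1,\dots,jL$. If $n<48TJ$, we instead put $P_j=[n]$. In either case $|P_j|=\tO(TJ)$. Call the history \emph{regular} at epoch $j$ if Theorem~\ref{thm:classical}(i) holds for $t\le jL+1$ and Theorem~\ref{thm:classical}(ii) holds for $t\le jL$.

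Suppose the history is regular at $j\ge1$, and let $i\notin P_j$. On every day of an epoch $k<j$ we have $p_i^{(t)}\ge q_i(k)/(2e)$. Since $Ls\ge125T\Lambda$, this gives $T\sum_{k<j}q_i(k)\le2e/125$. Using $q_i(j)\le e\,q_i(j-1)$, we conclude that
\begin{equation}\label{eq:new}
T\,q_i(j)\,H_i(j)\le\frac{2e(1+e)}{125}<\frac1e\qquad\text{for all }i\notin P_j .
\end{equation}

\begin{lem}[Quantum multi-sampling for one epoch]\label{lem:epoch}
Let the history be regular at epoch $j\ge1$. Suppose we have numbers $\bar q_i\in[q_i(j)/e,\,e\,q_i(j)]$ for all $i\in P_j$. Then, up to negligible error, any prescribed number $\tO(T)$ of independent samples from $p^{(jL+1)}$ can be generated in time
\[
\tO\Big(TJ+\sqrt{nT}\sum_m m\sqrt{\bar\beta(j,m)+1/J}\Big),
\]
where $m$ ranges over the powers of two up to $J$ and $\bar\beta(j,m)=\frac1n\sum_i\beta_i(j,m)$.
\end{lem}
\begin{proof}
We first disregard the negligible errors in Lemmas~\ref{lem:parallel}--\ref{lem:test}.

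A \emph{pool draw} picks $i\in P_j$ with probability $\bar q_i/6$, and fails with the remaining probability. This is possible since $\sum_i\bar q_i\le2e<6$. It then computes a fresh estimate $\hat q_i$ and keeps $i$ with probability $\hat q_i/(8\bar q_i)\le e^2/8<1$. By Eq.~\eqref{eq:fresh}, it returns $i$ with probability $\kappa q_i(j)/48$. A batch of $\tO(T)$ pool draws takes time $\tO(TJ)$, by Lemma~\ref{lem:parallel} and a classical table of prefix sums. If $n<48TJ$, this already proves the lemma.

Now let $n\ge48TJ$ and $d=1+\lfloor\log_2J\rfloor$. Consider the following experiment with stages $0,\dots,d$. Stage $0$ begins by drawing a uniform $u\in[0,1]$ and a label. The label is a special symbol $\star$ with probability $1/2$, and otherwise a uniformly random asset $i$.
\begin{itemize}
\item The label $\star$ passes each stage if $u\le48T/n$.
\item An asset passes stage $\ell<d$ if $u\le h$, with $h$ from Lemma~\ref{lem:test} for $m=2^\ell$.
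\item An asset passes stage $d$ if $u\le T\hat q_i$, for a fresh estimate $\hat q_i$.
\end{itemize}
Stage $\ell$ has size $\tO(2^\ell)$. After acceptance, we measure the label. We keep an asset outside $P_j$, discard an asset in $P_j$, and replace $\star$ by a pool draw. The pool is thus only consulted classically.

For $i\notin P_j$, Eqs.~\eqref{eq:fresh} and \eqref{eq:new} give $T\hat q_i\le1/H_i(j)$, which is at most $1$ and at most every $h$. Passing stage $d$ therefore implies passing all stages, and $i$ is returned with probability $T\kappa q_i(j)/(2n)$. An asset $i\in P_j$ is returned with probability
\[
\frac{24T}n\cdot\frac{\kappa q_i(j)}{48}=\frac{T\kappa q_i(j)}{2n}
\]
as well. Hence a returned asset has distribution $p^{(jL+1)}$, and some asset is returned with probability at least $T/(4en)$. The passing probabilities satisfy
\[
\frac{24T}n\le\pi_d\le\frac{27T}n,\qquad \pi_\ell\le\frac1{2J}+\frac e2\,\bar\beta(j,2^\ell)\quad(\ell<d).
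\]
In particular, an accepted run returns an asset with probability $\Omega(1)$.

To choose the amplification schedule, run $\tO(T)$ copies of the experiment, in time $\tO(TJ)$. Let $\nu_\ell$ be the fraction that pass stages $0,\dots,\ell$. Since $J\le T$, the Chernoff bound gives $\pi_\ell\le2\nu_\ell+1/J$ and $\nu_\ell\le2\pi_\ell+1/J$, except with negligible probability. Set
\[
\bar\pi_\ell=\min\{1,2\nu_\ell+1/J\}\quad(\ell<d),\qquad \bar\pi_d=28T/n\le1/J .
\]
Lemma~\ref{lem:vtaa} gives a circuit of size $\tO\big(\sqrt{n/T}\sum_mm\sqrt{\bar\beta(j,m)+1/J}\big)$ that leads to a sample with probability $\Omega(1/(d+1))$. Run $\tO(T)$ copies of it by Lemma~\ref{lem:parallel}, followed by one batch of pool draws. Except with negligible probability this gives enough samples, within the stated time.

Finally, we have only conditioned on events of probability $\Omega(T/n)$, and the number of operations is polynomial. The disregarded errors thus remain negligible.
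\end{proof}

Samples made at the start of an epoch are brought up to date by classical Poisson thinning.

\begin{lem}[Thinning]\label{lem:thin}
On day $t$ of epoch $j$, there is a test with $O(1)$ expected queries and time that accepts a sample from $p^{(jL+1)}$ with probability at least $e^{-2}$. An accepted sample has distribution $p^{(t)}$.
\end{lem}
\begin{proof}
Let $i$ be the sample and $D=\{jL+1,\dots,t-1\}$. Draw a Poisson number, with mean $2|D|/L\le2$, of independent uniform days $\tau\in D$. For each, reject with probability $(1-Lx_i^{(\tau)})/2\in[0,1]$. The probability of no rejection is
\[
\exp\Big(-\sum_{\tau\in D}\big(1/L-x_i^{(\tau)}\big)\Big)=e^{-|D|/L}\,\frac{q_i^{(t)}}{q_i(j)}\ge e^{-2}.\qedhere
\]
\end{proof}

\begin{algorithm}[h]
\caption{Quantum Online Portfolio Optimization with a Pool}\label{alg:quantum}
\begin{algorithmic}[1]
\Require $n,T,r,\epsilon,\delta$.
\For{$j=0$ to $J-1$}
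\If{$j=0$}
\State Draw $\tO(T)$ uniform samples from $[n]$.
\Else
\State Split $[0,j]$ into dyadic intervals according to the binary expansion of $j$.
\State\label{line:track} For each such interval and each $i\in P_j$, estimate the increment of $S_i$ to within $1/(1+\log_2J)$ by Lemma~\ref{lem:estimate} and store it, unless it is already stored.
\State Add the stored increments and exponentiate to obtain $\bar q_i$ for $i\in P_j$.
\State Generate $\tO(T)$ samples from $p^{(jL+1)}$ by Lemma~\ref{lem:epoch}.
\EndIf
\State Divide the samples equally among the days of the epoch.
\For{each day $t$ of epoch $j$}
\State Thin the samples of this day by Lemma~\ref{lem:thin} until $i_1,\dots,i_s$ are accepted.
\State Invest according to the empirical distribution $w^{(t)}$ of $i_1,\dots,i_{ab}$.
\State At the end of the day, store $\tilde I^{(t)}=\frac1s\sum_l\rho^{(t)}_{i_l}$ and add $i_1,\dots,i_s$ to the pool.
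\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

If a step of Algorithm~\ref{alg:quantum} cannot be carried out, or the time bound below is exceeded, the algorithm holds asset $1$ on all remaining days.

\begin{theorem}[Quantum online portfolio optimization]\label{thm:main}
Let $\delta\in(0,1/2]$ and let $\epsilon$ satisfy Eq.~\eqref{eq:range}. Algorithm~\ref{alg:quantum} achieves $LS^*-LS\le\epsilon$ with probability at least $1-\delta$. Its run time and transaction cost are, respectively,
\[
\tO\Big(\frac{\sqrt{nT}}{(r\epsilon)^{3/2}}+\frac T{(r\epsilon)^2}\Big)
\qquad\text{and}\qquad
O\Big(CT\Big(\frac1{r\epsilon}+\log\frac1\delta\Big)\Big).
\]
\end{theorem}
\begin{proof}
We first bound the time spent while the history is regular and no subroutine fails. Line~\ref{line:track} treats each pair of an asset and a dyadic interval at most once. The dyadic intervals in $[0,J]$ have total length $\tO(J)$, and the pool has size $\tO(TJ)$. We run the estimates for one interval as a batch, so the additive $T$ in Lemma~\ref{lem:parallel} contributes $\tO(TJ)$ per epoch. Maintaining the $\bar q_i$ therefore takes time $\tO(TJ^2)$ in all, and each $\bar q_i$ is within a factor $e$ of $q_i(j)$. Since $Ls=\tO(T)$, each day can be given enough samples for thinning to yield $s$ of them, except with negligible probability. The daily steps take time $\tO(Ts)=\tO(TJ)$ in all.

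For the calls to Lemma~\ref{lem:epoch}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:test}(ii) give, for each $m\le J$,
\[
\sum_jm\sqrt{\bar\beta(j,m)+1/J}\le m\sqrt{J\big(\log(2nJ)+J/m+1\big)}=\tO(J^{3/2}).
\]
There are $O(\log J)$ values of $m$. The total time is $\tO(\sqrt{nT}J^{3/2}+TJ^2)$, which is the stated bound. The transaction cost is given by Eq.~\eqref{eq:cost}.

For the regret, consider an epoch that starts with a regular history. Up to negligible error, its samples are independent draws from $p^{(jL+1)}$, whichever valid estimates $\bar q_i$ are stored. The samples allotted to day $t$ influence nothing before that day. By Lemma~\ref{lem:thin}, the indices $i_1,\dots,i_s$ are then independent draws from $p^{(t)}$, conditionally on the earlier days and on $\rho^{(t)}$. We can thus couple Algorithms~\ref{alg:classical} and \ref{alg:quantum} so that, except with probability $\delta/2$, they agree throughout every epoch that starts with a regular history. On the event of Theorem~\ref{thm:classical}, all epochs do, and the regret is at most $\epsilon$. That event fails with probability at most $\delta/2$.
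\end{proof}

\begin{corollary}\label{cor:compare}
Whenever the stated regret is at most $1$, Algorithm~\ref{alg:quantum} achieves, with probability at least $1-\delta$,
\begin{enumerate}[(i)]
\item regret $\epsilon_{\rm LR}$ in time $\tO(T^{5/4}\sqrt n+T^2)$, at cost $O(CT^{3/2}+CT\log\frac1\delta)$;
\item regret $4\sqrt{\log(2n)/(rT)}$ in time $\tO(T^{5/4}\sqrt n/r^{3/4}+T^2/r)$, at cost $O(CT^{3/2}/\sqrt r+CT\log\frac1\delta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $\log(2n)\le2\log n$, we have $4\sqrt{\log(2n)/(rT)}\le\frac23\sqrt r\,\epsilon_{\rm LR}$. Both values therefore satisfy Eq.~\eqref{eq:range}. Substitute $1/(r\epsilon)\le\sqrt T$ in case (i) and $1/(r\epsilon)\le\sqrt{T/r}$ in case (ii).
\end{proof}
In case (ii) we have $1/r\le T$, so all three bounds of Theorem~\ref{thm:LR} are improved at once.

\subsection{Lower bounds on run time and transaction cost}
The following bounds apply to algorithms that choose arbitrary portfolios. They hold even if one query may address all past days in superposition.

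\begin{theorem}\label{thm:lower}
There is a universal constant $\epsilon_0>0$ with the following property. Let $r\le1/2$, $\epsilon\le\epsilon_0$, $T\ge1/(r\epsilon^2)$ and $n\ge32T/(r\epsilon)$. Suppose a quantum algorithm has regret at most $\epsilon$ with probability at least $2/3$ against every market. Then its worst-case number of queries $Q$ and its worst-case transaction cost are, respectively,
\[
\Omega\Big(\frac{\sqrt{nT}}{r\epsilon^{3/2}}\Big)\qquad\text{and}\qquad\Omega\Big(\frac{CT}{r\epsilon}\Big).
\]
\end{theorem}
\begin{proof}
In this proof, let
\[
a=\Big\lceil\frac1{r\epsilon}\Big\rceil,\qquad K=2aT,\qquad N=\Big\lfloor\frac nK\Big\rfloor\ge8,\qquad\gamma=2\cdot10^5\,\epsilon,
\]
and choose $\epsilon_0$ so that $\gamma\le1/2$.

\emph{The market.} Fix $K$ disjoint groups of $N$ assets. In each group, independently, choose one \emph{good} asset uniformly at random. Draw a table $X$ of independent bits $X_{i,t}$ with means $p_i$, where $p_i=r(1+\gamma)$ for good assets and $p_i=r$ for all others. Asset $i$ is \emph{active} on day $t$ if $\sum_{\tau<t}w_i^{(\tau)}<1/a$. Set
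\[
\rho_i^{(t)}=\begin{cases}r+(1-r)X_{i,t}&\text{if $i$ is active on day $t$,}\\ r&\text{otherwise.}\end{cases}
\]
The total weight invested is $T$, so at most $aT=K/2$ assets ever become inactive. The probability that some $\rho^{(t)}$ has no entry $1$ is thus at most $Te^{-rK/2}\le0.01$. Replacing any such vector by $(1,\dots,1)$ gives a legal market. We analyze the unmodified market, and cut the algorithm off after $Q$ queries. Its regret is then at most $\epsilon$ with probability at least $2/3-0.01$.

\emph{The benchmark.} Let $\mu=r+(1-r)r(1+\gamma)\le5r/2$ be the mean price relative of an active good asset. For each set of $aT$ good assets, apply Lemma~\ref{lem:sampling} to the values $r+(1-r)X_{i,t}$, with $b=T$ and $z=K$. The conclusion holds for all these sets at once, except with probability $(2/e)^K\le0.01$. At least one of the sets stays active throughout. The uniform portfolio on it shows that
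\begin{equation}\label{eq:bench}
T\,LS^*\ge T\log\mu-\frac T{ra}-2a\ge T\log\mu-5\epsilon T .
\end{equation}

\emph{The investor must diversify.} Call a position $w_i^{(t)}$ \emph{light} if $i$ is active on day $t$ and $w_i^{(t)}\le r\gamma$. Let $\alpha_t$ be the total weight of light positions in good assets on day $t$, and let $Y_t=w^{(t)}\cdot\rho^{(t)}/\mu$. Condition on the good assets, the past and $w^{(t)}$; the bits of day $t$ are still independent with means $p_i$. We claim that
\begin{equation}\label{eq:drift}
\E\log Y_t\le-\frac\gamma{2400}(1-\alpha_t).
\end{equation}
Drop the index $t$. The function $\log y+\frac12e^{1-y}$ is concave on $y>0$, because $y^2e^{1-y}\le4/e<2$. As $\E Y\le1$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\log Y\le-(1-\E Y)-\tfrac12\big(\E e^{\E Y-Y}-1\big).
\end{equation}
An asset that is inactive or not good has mean price relative at most $\mu(1-\gamma/5)$. It therefore contributes at least $\gamma w_i/5$ to $1-\E Y$.

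For the second term, let $\varphi(v)=e^{-v}-1+v\ge0$. For $v\ge0$ this function is increasing and at least $\min\{v,v^2\}/3$. Put $z_i=(1-r)w_i/\mu$. Since $p_i\le3/4$, we have $z_i(1-p_i)\ge w_i/(20r)$. By independence,
\[
\E e^{\E Y-Y}=\prod_{i\text{ active}}\Big(1+\E\varphi\big(z_i(X_i-p_i)\big)\Big)\ge1+\sum_{i\text{ active}}r\,\varphi\Big(\frac{w_i}{20r}\Big).
\]
If $w_i>r\gamma$, the $i$-th term of the sum is at least $\gamma w_i/1200$. Substituting into Eq.~\eqref{eq:jensen} proves Eq.~\eqref{eq:drift}.

Since $Y_t\ge2/5$, we have $(\log Y_t)^2\le1+Y_t$, so $\log Y_t$ has conditional variance at most $2$. By Chebyshev's inequality for the associated martingale, except with probability $0.01$,
\[
\sum_t\log Y_t\le-\frac\gamma{2400}\sum_t(1-\alpha_t)+15\sqrt T .
\]
Here $\sqrt T\le\epsilon T$. On the other hand, regret at most $\epsilon$ and Eq.~\eqref{eq:bench} imply $\sum_t\log Y_t\ge-6\epsilon T$. With probability at least $2/3-0.03>1/2$ we thus have $\sum_t(1-\alpha_t)\le50400\,\epsilon T/\gamma\le T/2$, that is,
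\begin{equation}\label{eq:light}
\sum_t\alpha_t\ge T/2 .
\end{equation}
This requires at least $F:=T/(2r\gamma)$ nonzero light positions, which proves the bound on the transaction cost.

\emph{The portfolios reveal good assets.} Let $f_i$ be the sum of all light positions in asset $i$, divided by $2r\gamma$. That sum is at most $1/a+r\gamma\le2r\gamma$. Together with Eq.~\eqref{eq:light}, this gives
\begin{equation}\label{eq:f}
0\le f_i\le1,\qquad\sum_if_i\le F,\qquad\E\sum_{i\text{ good}}f_i\ge F/4 .
\end{equation}
Both the active sets and the $f_i$ are determined by the algorithm's own portfolios. Hence an offline quantum algorithm can simulate the whole interaction and output $f$, using $2Q$ queries to the table $X$. We defer its measurements, so that its state at each step is a unit vector determined by $X$.

\emph{Counting queries.} Generate the table as $X_{l,t}=\mathbf 1[u_{l,t}\le p_l]$ with independent uniform $u_{l,t}\in[0,1]$. Fix a group $k$, let $i$ be its good asset, and let $i'$ be an independent uniform member of the group. Let $X'$ be the table obtained from the same $u_{l,t}$ when $i'$ is good in place of $i$. The two tables have the same distribution and differ only in rows $i$ and $i'$. Moreover, $i$ is independent of $X'$.

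Let $\psi,\psi'$ be the corresponding states just before some query. Let $\Pi_{l,t}$ project onto the query address $(l,t)$, and put $\omega_k=\E\sum_{l\in\text{group }k}\sum_t\|\Pi_{l,t}\psi\|^2$. Then $\sum_k\omega_k\le1$. The query changes $\langle\psi|\psi'\rangle$ by at most
\[
2\sum_{(l,t):\,X_{l,t}\ne X'_{l,t}}\|\Pi_{l,t}\psi\|\,\|\Pi_{l,t}\psi'\| .
\]
Given $(X,i,i')$, the tables differ at $(i,t)$ with probability at most $\gamma$. Given $(X',i,i')$, they differ there with probability at most $r\gamma/(1-r)\le2r\gamma$. By Cauchy--Schwarz and the independence of $i$ and $X'$,
\[
\E\sum_{t:\,X_{i,t}\ne X'_{i,t}}\|\Pi_{i,t}\psi\|\,\|\Pi_{i,t}\psi'\|\le\sqrt{\gamma\omega_k}\,\sqrt{2r\gamma\omega_k/N}.
\]
The same bound holds for row $i'$ by symmetry. Each query thus increases $\E\|\psi-\psi'\|^2$ by at most $8\gamma\omega_k\sqrt{2r/N}$. If $D_k$ is the distance between the two final states for group $k$, then
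\[
\sum_k\E D_k^2\le16\,Q\gamma\sqrt{2r/N}.
\]
The expected values of the output $f_i\in[0,1]$ in the two final states differ by at most $D_k$. Average and sum over the groups. By Eq.~\eqref{eq:f}, the runs on $X$ contribute at least $F/4$. The runs on $X'$ contribute at most $F/N\le F/8$, since $i$ is independent of $X'$. Therefore
\[
\frac{F^2}{64}\le\Big(\sum_k\E D_k\Big)^2\le16\,KQ\gamma\sqrt{2r/N}.
\]
Both $F$ and $K$ are $\Theta(T/(r\epsilon))$, and $N=\Theta(n/K)$. It follows that
\[
Q=\Omega\Big(\frac{\sqrt{nK}}{\epsilon\sqrt r}\Big)=\Omega\Big(\frac{\sqrt{nT}}{r\epsilon^{3/2}}\Big).\qedhere
\]
\end{proof}

\begin{corollary}
Fix $r\le1/2$ and $\delta=1/3$. If $4\sqrt{\log(2n)/(rT)}\le\epsilon\le\epsilon_0$ and $n\ge32T/(r\epsilon)$, then the optimal quantum run time for regret $\epsilon$ is $\tilde\Theta(\sqrt{nT}/\epsilon^{3/2})$. In particular, if $\epsilon_{\rm LR}\le\epsilon_0$ and $n\ge5T^{3/2}$, the optimal run time for the regret of Theorem~\ref{thm:LR} is $\tilde\Theta(T^{5/4}\sqrt n)$.
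\end{corollary}
\begin{proof}
For $n\ge T/(r\epsilon)$ the first term in the run time of Theorem~\ref{thm:main} dominates, and Theorem~\ref{thm:lower} matches it. For the last claim, note that $32T/(r\epsilon_{\rm LR})\le5T^{3/2}$.
\end{proof}

\section{Discussion and conclusion}
For markets with many assets, we have determined the quantum run time of online portfolio optimization as a function of $n$, $T$ and $\epsilon$, up to logarithmic factors. The same algorithm attains the optimal order of transaction cost. At the regret of Ref.~\cite{LR}, its run time falls below the $O(Tn)$ of Ref.~\cite{HSSW} once $n$ exceeds $T$ by polylogarithmic factors, compared with $n\gg T^4/r$ before.

These bounds count an oracle call as one step and, as in Ref.~\cite{LR}, exclude the construction of the oracles. Running circuits in parallel also costs space: our algorithm uses $\tO(T/(r\epsilon))$ qubits.

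Three questions remain open. First, the upper and lower bounds on the run time differ by a factor $r^{-1/2}$ when $r$ is not constant. Second, we do not know the optimal run time for $n\ll T/(r\epsilon)$, where the additive term dominates. Third, our lower bound uses a market that reacts to past portfolios, and a faster algorithm may exist when all prices are fixed in advance.

\appendix
\section{Useful inequalities and facts}
\begin{fact}[Freedman's inequality \cite{Freedman}]\label{fact:freedman}
Let $(M_k)$ be a martingale with $M_0=0$, whose increments are at most $c$ in absolute value and whose conditional variances sum to at most $v$. Then for $z>0$,
\[
\Pr\big[\max_k|M_k|\ge z\big]\le2\exp\Big(-\frac{z^2}{2v+2cz/3}\Big).
\]
\end{fact}
\begin{fact}[Ville's inequality]\label{fact:ville}
A nonnegative supermartingale that starts at $1$ ever reaches $z>0$ with probability at most $1/z$.
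\end{fact}
\begin{fact}[Sorting networks \cite{Batcher}]\label{fact:sort}
There is an explicit fixed sequence of $O(M\log^2M)$ compare-and-swap operations that sorts any $M$ records. It becomes reversible when the outcome of each comparison is kept in a fresh bit.
\end{fact}
\end{document}
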